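# LONG PERIODS AND PSPACE-COMPLETENESS IN BAYESIAN SEQUENTIAL SEARCH

Claude

*Autonomous unpublished manuscript*

In the Bayesian model of search for one of $n$ objects in $m$ boxes, Assaf and Zamir proved that the "most-inviting" strategy is optimal when $n=1$ or $m=2$. We show how much structure is lost outside these cases. Fix $n\ge2$, give all boxes the same cost and the same fixed detection probability, and suppose that the vector of location probabilities is uniform with prior probability at least $1-\varepsilon$. The longest period that such a prior can force on an optimal strategy lies between $m2^{\lfloor a\varepsilon m\rfloor}$ and $m2^{\lfloor a'\varepsilon m\rfloor}$, for positive constants $a,a'$. For one object the period is $m$. For rational data and every fixed $\varepsilon>0$, it is PSPACE-complete to decide whether the most-inviting strategy is optimal, or whether a given box is an optimal first choice. The results concern exact optimality.

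*Key words and phrases.* Sequential search, most-inviting strategy, periodic strategy, PSPACE-completeness.

## 1. Introduction

We work in the model of Assaf and Zamir [1]. A probability vector $\pi=(\pi_1,\dots,\pi_m)$, $m\ge2$, is drawn from a known prior with $P(\pi_i=0)<1$ for every $i$. Then $n$ objects are placed independently in $m$ boxes according to $\pi$. The searcher inspects one box per stage and stops as soon as some object is found.

Throughout, the boxes are *identical*: every search costs 1 and detects each object in the inspected box, independently, with the same probability $\alpha\in(0,1)$. We fix $n\ge2$ and $\alpha$, and constants may depend on both.

A strategy lists the boxes to be searched for as long as nothing has been found. It is *optimal* if it minimizes the expected cost. It is *most inviting* if at each stage it chooses a box with the largest conditional probability of immediate success. It has *period* $P$ if, from some stage on, it repeats itself every $P$ stages.

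For one object the problem is completely understood. The most-inviting strategy is optimal, by Blackwell's theorem for known $\pi$ and by Theorem 1 of [1] for any prior. Matula [9] determined when it is ultimately periodic, and for identical boxes its period is $m$. Lössner and Wegener [7] studied periodicity under switching costs. For several objects and known $\pi$, see Smith and Kimeldorf [12] and Assaf and Zamir [2]. With identical boxes that case reduces to the case of one object.

For random $\pi$, Theorem 2 of [1] gives optimality of the most-inviting strategy when $m=2$. Example 2 of [1] shows that a small contamination of a degenerate prior can alter the first few moves. Example 3 there leaves open whether the most-inviting strategy is always optimal when costs are equal.

We determine how far these results can be carried. Let $u=(1/m,\dots,1/m)$. For $0<\varepsilon\le1$, let $\mathcal F(m,\varepsilon)$ be the set of priors with $P(\pi=u)\ge1-\varepsilon$, so that $\mathcal F(m,1)$ contains all priors. There are two main conclusions.

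* Every prior in $\mathcal F(m,\varepsilon)$ has an optimal strategy of period at most $m2^{\lfloor a'\varepsilon m\rfloor}$ (Theorem 1). Some prior in this class has none of period less than $m2^{\lfloor a\varepsilon m\rfloor}$ (Theorem 3).
* For rational $\alpha$, fixed $\varepsilon$ and finitely supported rational priors in $\mathcal F(m,\varepsilon)$, it is PSPACE-complete to decide whether the most-inviting strategy is optimal. The same holds for deciding whether box 1 is an optimal first choice, and whether a given expected cost can be achieved (Theorem 4).

Thus equal costs do not make the most-inviting strategy optimal. Moreover, unless $\mathrm{NP}=\mathrm{PSPACE}$, no system of short, efficiently checkable certificates covers all instances where it is optimal, or all instances where it is not. This is already so for two objects. Both lower bounds come from Theorem 2, which builds a prior whose optimal strategies iterate a prescribed Boolean map.

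The hardness results for box search that we know of assert NP-hardness. They concern switching costs [14], constrained paths [13], or min-sum set cover [6], which amounts to perfect detection of correlated objects. General partially observed decision processes are PSPACE-complete over a finite horizon [11] and undecidable over an infinite one [8]. Those reductions use controlled transitions of the hidden state. Here the objects never move, and the only observation is failure.

We borrow two general ideas. The first is that an infinite periodic optimization problem can encode a space-bounded computation (Orlin [10]). The second is that pairwise interactions between signs can encode logic (see [3], [4]).

Section 2 contains the upper bound on the period, Section 3 the construction, and Section 4 the examples and lower bounds.

## 2. An upper bound on the period

We first collect some formulas. Put $\beta=1-\alpha$. A *state* is a vector $k\in\mathbb Z_+^m$, where the *count* $k_i$ is the number of searches made in box $i$. Write $z_i=\beta^{k_i}$, $|k|=\sum k_i$ and $\mathbf 1=(1,\dots,1)$, and let $e_i$ be the $i$th unit vector. Let $k(t)$ be the state after $t$ stages of a strategy $S$. The probability of no success up to state $k$, and the expected cost of $S$, are

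$$Q(k)=E(\pi\cdot z)^n,\qquad C(S)=\sum_{t\ge0}Q(k(t)).\tag{1}$$

A box is most inviting when it maximizes $\Delta_i(k)=Q(k)-Q(k+e_i)$. By convexity of $x^n$, the function $\Delta_i$ is nonincreasing in every coordinate of $k$, and

$$\Delta_i(k)\le n\alpha z_i\,E[\pi_i(\pi\cdot z)^{n-1}].\tag{2}$$

Let $V(k)$ be the infimum of the sum in (1) over paths starting at $k$. We have $Q(k+\mathbf 1)=\beta^nQ(k)$, and one may always search the boxes cyclically. Hence

$$V(k+\mathbf 1)=\beta^nV(k),\qquad V(k)\le \frac{mQ(k)}{1-\beta^n}.\tag{3}$$

Let $S^*$ always choose the least $i$ that minimizes $V(k+e_i)$. Since $V(k)=Q(k)+\min_iV(k+e_i)$, the partial sums of its cost never exceed $V$, so $S^*$ is optimal.

Two states belong to the same *class* if they differ by a multiple of $\mathbf 1$. By (3), the choice made by $S^*$ depends only on the class. So if $S^*$ visits one class at times $t<t'$, it has period $t'-t$. Finally, $Q(k)\ge z_i^nE\pi_i^n$, so a strategy of finite cost searches every box infinitely often.

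Along a path write $Q_t=Q(k(t))$, $g_t=Q_t-Q_{t+1}$ and $y_t=u\cdot z(t)$. The positive constants $a_1,a_2,\dots$ depend only on $n$ and $\alpha$.

**LEMMA 1.** *Along an optimal path from any state, $g_t$ is nonincreasing and $g_t\ge a_1Q_t/m$, where $a_1=(1-\beta^n)/2$.*

PROOF. Let boxes $i$ and $j$ be searched at stages $t+1$ and $t+2$. Interchanging them, as in Lemma 1 of [1], affects only $k(t+1)$. Therefore

$$g_t=\Delta_i(k(t))\ge\Delta_j(k(t))\ge g_{t+1}.$$

It follows that $V(k(t))\ge\sum_{s\ge0}(Q_t-sg_t)_+\ge Q_t^2/(2g_t)$. Now apply (3). □

For a nonnegative vector $w$, put $\|w\|=(E(\pi\cdot w)^n)^{1/n}$.

**LEMMA 2.** *Let $k=k(t)$ lie on an optimal path from $0$. Then for every $w\ge0$,*

$$\sum_{i:\,k_i\ge1}\frac{w_i}{z_i}\le a_2m\frac{\|w\|}{\|z\|}.$$

PROOF. For each $i$ in the sum, let $s(i)+1\le t$ be the last stage at which box $i$ was searched. Then $z_i(s(i))=z_i/\beta$. For $j\ge0$ let

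$$U_j=\{i:\ 2^j\|z\|\le\|z(s(i))\|<2^{j+1}\|z\|\}.$$

If $U_j$ is nonempty, let $z^{(j)}$ be the vector $z(s(i))$ for the earliest $s(i)$ with $i\in U_j$. Lemma 1 and (2) give, for $i\in U_j$,

$$\frac1{z_i}\le\frac{n\alpha m}{a_1\beta}\,\frac{E[\pi_i(\pi\cdot z^{(j)})^{n-1}]}{(2^j\|z\|)^n}.$$

Multiply by $w_i$ and sum over $U_j$. By Hölder's inequality, the weighted sum of the expectations is at most $\|w\|(2^{j+1}\|z\|)^{n-1}$. So $U_j$ contributes at most a constant times $2^{-j}m\|w\|/\|z\|$. Summing over $j$ completes the proof. □

**LEMMA 3.** *If the prior belongs to $\mathcal F(m,1/2)$, then $\max_jz_j(t)\le a_3y_t$ along every optimal path from $0$.*

PROOF. Apply Lemma 2 with $w=\mathbf 1$. An unsearched box has $1/z_i=1\le1/\|z\|$, so $\sum_i1/z_i\le(a_2+1)m/\|z\|$. Thus at any time at least $3m/4$ boxes satisfy $z_i\ge\|z\|/(4a_2+4)$.

Let $h=\lfloor m/2\rfloor$ and $t\ge h$. Of the boxes with this property at time $t-h$, at least $m/4$ are not searched in the next $h$ stages. Hence $y_t\ge\|z(t-h)\|/(16a_2+16)$. By Lemma 1,

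$$g_t\le Q_{t-h}/h\le a_4y_t^n/m.$$

Suppose that box $j$ is searched at stage $t+1$. The atom at $u$ alone gives

$$g_t\ge\tfrac12(y_t^n-y_{t+1}^n)\ge\tfrac n2(\beta y_t)^{n-1}\alpha z_j(t)/m.$$

Thus $z_j(t)\le a_3y_t$ for a suitable $a_3\ge2$. This also holds for $t<h$, because then $y_t\ge1/2$.

For arbitrary $j$ and $t$, let $t'+1>t$ be the next stage at which $j$ is searched. Then $z_j(t)=z_j(t')\le a_3y_{t'}\le a_3y_t$. □

**THEOREM 1.** *There is a constant $a'=a'(n,\alpha)$ such that, for identical boxes, every prior in $\mathcal F(m,\varepsilon)$ has an optimal strategy of period at most $m2^{\lfloor a'\varepsilon m\rfloor}$.*

PROOF. We use $S^*$. Suppose first that $\varepsilon>1/2$. Fix a state $k'$ on its path at which every box has been searched, and let $k$ be any later state. Put

$$v_i=\frac{z_i/\|z\|}{z_i'/\|z'\|}.$$

Apply Lemma 2 at $k$ with $w=z'$, and at $k'$ with $w=z$. This gives $\sum_i|\log v_i|\le\sum_i(v_i+1/v_i)\le2a_2m$. Consequently there is an integer $h$ with $\sum_i|k_i-k_i'-h|\le a_5m$, where we take $a_5$ to be an integer.

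The number of integer vectors of $\ell_1$-norm at most $a_5m$ is at most

$$2^m\binom{a_5m+m}{m}\le2^{(a_5+2)m}.$$

This bounds the number of classes visited after $k'$, and hence the period. So any $a'\ge2a_5+4$ suffices in this case.

Now let $\varepsilon\le1/2$. Write the prior as $(1-\varepsilon)\delta_u+\varepsilon F'$, and let $\nu$ be the mean of $F'$. Suppose that box $i$ is searched at stage $s+1$, and that

$$k_i(s)=b>r=\min_lk_l(s).$$

Choose $j$ with $k_j(s)=r$, and let $t+1$ be the next stage at which $j$ is searched. Exchanging these two searches replaces $k(s')$ by $k(s')-e_i+e_j$ for $s<s'\le t$. By optimality, for some such $s'$ the state $k'=k(s')-e_i$ satisfies $\Delta_i(k')\ge\Delta_j(k')$.

At this state $z_j'=\beta^r=\max_lz_l'$ and $z_i'\le\beta^b$. Lemma 3 gives $u\cdot z'\ge y_{s'}\ge\beta^r/a_3$. Treating the two components of the prior separately, and using (2) for $F'$, we obtain

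$$0\ge\Delta_j(k')-\Delta_i(k')\ge\frac n2\Big(\frac{\beta^{r+1}}{a_3}\Big)^{n-1}\frac{\alpha(\beta^r-\beta^b)}m-\varepsilon n\alpha\beta^b\nu_i\beta^{r(n-1)}.$$

Since $\beta^{r-b}-1\ge\alpha(b-r)$, it follows that

$$b-r\le d_i:=\lfloor a_6\varepsilon m\nu_i\rfloor .$$

Let $t_r$, $r\ge1$, be the first time at which the least count equals $r$. Every search up to that time was made while the least count was at most $r-1$. Hence $0\le k_i(t_r)-r\le d_i$ for all $i$. The vector $k(t_r)-r\mathbf 1$ therefore takes at most

$$\prod_i(1+d_i)\le P:=2^{\lfloor a_6\varepsilon m\rfloor}$$

values. It takes the same value for some $1\le r<r'\le P+1$, and then $S^*$ has period $m(r'-r)\le mP$. □

## 3. Priors that compute

The construction has two steps. First we force the searcher to follow a timetable in which certain boxes come in pairs. The timetable leaves open which box of a pair is searched first, and that choice stores a bit until the other box is searched. Then we add a small perturbation that makes each new bit a majority of earlier ones.

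**The timetable.** Take $L\ge4$ *groups*, numbered $0,\dots,L-1$, each an ordered list of $W$ pairs of boxes. The boxes of a pair $p$ are called $(p,+)$ and $(p,-)$. Put $N=LW$. The remaining $D=m-2N$ boxes are *plain*.

*Generation* $\ell=0,1,2,\dots$ uses group $\ell\bmod L$ and consists of two blocks of $W$ consecutive stages.

* Its *opening block* has number $2\ell$. It goes through the pairs of the group in order and searches either one of the two boxes of each pair.
* Its *closing block* has number $2\ell+5$. It goes through the pairs in the same order and searches the other box.

A pair is *open* between these two searches. Blocks are executed in order of their numbers, and the numbers 1 and 3 are unused. Two generations can be open together only if they differ by at most 2.

Let $K\ge3$ be an integer. Block $b=2L(K+r)+j$, with $0\le j<2L$, is called block $j$ of *round* $r$, where $r\ge-K$. Negative rounds contain nothing else. Each round $r\ge0$ also contains a *sweep*, which searches each plain box once, in any order. Block $j$ is executed after exactly $\lceil x_jD\rceil$ searches of the sweep. The numbers $x_j$, and auxiliary numbers $\psi_j$, are given by

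$$(x_j,\psi_j)=\begin{cases}\big(\frac{j+1}{L+1},\ 1\big),&0\le j<L,\\[2pt] \big(1,\ 1-\alpha\frac{j-L+1}{L+1}\big),&L\le j<2L.\end{cases}$$

Strategies that follow this timetable, and the states they reach, are called *regular*. A *unit* is either a pair or the set of all plain boxes. A state is regular exactly when each unit has received its scheduled number of searches and the counts within each unit differ by at most 1.

All regular strategies have the same values $y_t=u\cdot z(t)$. They also agree on $\kappa_t$, the count of the box searched at stage $t$ just before that search. In round $r$ we have $\kappa_t=r$ for a plain box, and $\kappa_t\in\{K+r-1,K+r\}$ for a paired box.

Round 0 begins at a time $t_0\le Km$. For $t\ge t_0$, the regular states at time $t+m$ are those at time $t$ shifted by $\mathbf 1$.

**Enforcing the timetable.** Put $\gamma_j=(1-\alpha x_j)^{n-1}\psi_j$. Then

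$$1>\gamma_0>\dots>\gamma_{2L-1}>\beta^n.$$

For $b=2L(K+r)+j$ put $\Gamma_b=\beta^{nr}\gamma_j$. This sequence is strictly decreasing. Its consecutive ratios do not depend on $K$, and they tend to 1 uniformly as $L\to\infty$. Let

$$\omega=\Big(\frac{1+\beta}2\Big)^n,\qquad\rho=\frac{\omega-\beta^n}{1-\omega}.$$

Strict convexity of $x^n$ gives $\rho<1$. Fix any $L$ so large that $\Gamma_{b+5}/\Gamma_b>\rho$ for all $b$. Then fix $\theta>0$ with $\Gamma_b\ge(1+2\theta)\Gamma_{b+1}$ for all $b$.

For a stage $t$ in block $j$ of a round $r\ge0$, define

$$G_t=\tfrac12\big(y_{t-1}^{n-1}+y_t^{n-1}\big)\big(\beta^r\psi_j-\beta^{\kappa_t}\big).\tag{4}$$

This number is positive and strictly decreasing within a block. Passing to the same position in block $j$ of the next round multiplies it by $\beta^n$. We use this scaling rule to define $G_t$ in negative rounds as well. For searches of plain boxes put $G_t=0$.

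During block $j$ of round 0 we have

$$|y_t-(1-\alpha x_j)|\le(2N+1)/m,\qquad \beta^{\kappa_t}\le\beta^{K-1}.$$

Hence $G_t/\Gamma_b\to1$ as $K\to\infty$ and $m/N\to\infty$, uniformly over all blocks $b$ and stages $t$ in them. We may therefore fix $K$ with $\beta^{K-1}<\theta\beta^n/2$, and a constant lower bound on $m/N$, so that $D\ge m/2$ and the following hold.

* **(G1)** If $s<t$ lie in different blocks, then $G_s\ge(1+\theta)G_t$.
* **(G2)** In the blocks of round $r$ we have $G_t\ge\beta^{n(r+1)}/2$. If $r<0$, then $G_t>1$.
* **(G3)** If a pair is opened at stage $s$ and next closed at stage $t$, then $\rho<G_t/G_s<1$.

For each pair $p$ let

$$f_p(k)=\lambda_p\Big(\frac{z_{p,+}+z_{p,-}}2\Big)^n+\lambda_p'\,\frac{z_{p,+}^n+z_{p,-}^n}2 .$$

If $p$ is first opened at stage $s$ and first closed at stage $t$, we determine the coefficients from

$$\lambda_p(1-\omega)+\lambda_p'\frac{1-\beta^n}2=G_s,\qquad\lambda_p(\omega-\beta^n)+\lambda_p'\frac{1-\beta^n}2=G_t .$$

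They are positive by (G3), and they are bounded independently of $m$ and $W$. By homogeneity, whenever a regular strategy searches $p$, the decrease in $f_p$ equals the value of $G$ at that stage. Finally put

$$Q^0(k)=\frac m{n\alpha}(u\cdot z)^n+\sum_pf_p(k).$$

This function takes a single value $q_t$ on the regular states of time $t$.

**LEMMA 4.** *There is $\delta>0$ such that*

$$Q^0(k)\ge q_t+\delta\beta^{n\lfloor t/m\rfloor}$$

*for every $t$ and every irregular state $k$ with $|k|=t$. For rational $\alpha$, a rational such $\delta$ can be computed in time polynomial in $m$.*

PROOF. Fix $t$ and a regular state $k(t)$. Let

$$T(k)=\frac{y_t^{n-1}}\alpha\sum_iz_i+\sum_pf_p(k).$$

The tangent inequality for $x^n$ at $y_t$ gives $Q^0(k)-q_t\ge T(k)-T(k(t))$. Stage $s$ of a regular strategy lowers $T$ by

$$\Lambda(s)=G_s+y_t^{n-1}\beta^{\kappa_s}.$$

These numbers are nonincreasing along the stages of any one unit. We claim that

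$$\Lambda(s)>\Lambda(s')\quad\text{if }s\le t<s'\text{ and the two stages are not both plain.}\tag{5}$$

*Both stages lie in blocks.* Then $G_s>G_{s'}$, so we may assume that $\kappa_s>\kappa_{s'}$. This forces the stages to lie in different blocks of the same round $r$, with $\kappa_{s'}=K+r-1$. Since $y_t\le\beta^r$, (G1) and (G2) give

$$y_t^{n-1}\beta^{\kappa_{s'}}\le\beta^{nr+K-1}<\theta\beta^{n(r+1)}/2\le G_s-G_{s'}.$$

*Stage $s$ lies in block $j$ of round $r$, and $s'$ is plain.* If $r<0$, then $G_s>1\ge\Lambda(s')$. If $r\ge0$, then $\beta^{\kappa_{s'}}\le\beta^r\psi_j$. Indeed, either $\psi_j=1$, or $\psi_j>\beta$ and the sweep of round $r$ is already complete. Since $y_t\le y_s<y_{s-1}$, formula (4) gives

$$\Lambda(s)>y_t^{n-1}\beta^r\psi_j\ge\Lambda(s').$$

*Stage $s$ is plain, and $s'$ lies in block $j$ of round $r$.* Here $r\ge\kappa_s\ge0$ and $y_t\ge y_{s'-1}>y_{s'}$. So (4) gives

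$$\Lambda(s')<y_t^{n-1}\beta^r\psi_j\le\Lambda(s).$$

This proves (5).

Now let $k$ be irregular with $|k|=t$. As long as two counts in one unit differ by at least 2, move one search from the larger count to the smaller. By convexity each such move lowers $T$. We end at a state $\bar k$ with

$$T(0)-T(\bar k)=\sum_{s\in U}\Lambda(s),$$

where $|U|=t$ and $U$ consists of an initial segment of the stages of each unit.

Suppose that $U\ne\{1,\dots,t\}$. The sets $\{1,\dots,t\}\setminus U$ and $U\setminus\{1,\dots,t\}$ have equal size, and they cannot both contain plain stages. Matching their elements shows that $T(\bar k)-T(k(t))$ is a nonempty sum of differences that are positive by (5). By monotonicity within units, it is at least one such difference $\Lambda(s)-\Lambda(s')$ in which $s$ is the last stage of its unit up to $t$, and $s'$ is the first stage of its unit after $t$.

Suppose instead that $U=\{1,\dots,t\}$. Then $\bar k$ is regular, so at least one move was made. The last move lowered $T$ by at least $\alpha y_t^{n-1}\beta^{\max_i\bar k_i}$.

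Thus $Q^0(k)-q_t$ is at least the minimum of $O(m^2)$ explicit positive numbers depending on $t$. For $t\ge t_0+m$, replacing $t$ by $t+m$ multiplies each of them by $\beta^n$. We may take $\delta$ to be their minimum over $t<t_0+2m$. □

Let $R(k)$ be any finite positive combination of functions $(w\cdot z)^n$, where the $w$ are probability vectors. Choose $\eta>0$ with

$$\eta R(0)\le\min\Big\{1,\ \frac{\delta\beta^{nK}(1-\beta^n)}{2m}\Big\},$$

and put

$$Q=(Q^0+\eta R)/Z,\qquad Z=Q^0(0)+\eta R(0).\tag{6}$$

This is the function (1) of a finitely supported prior. Before normalization, $u$ has weight at least $m/(n\alpha)$ and the other atoms have total weight $O(N)$. So there is a constant $A_0=A_0(n,\alpha,L)$ such that, whenever $m\ge A_0W/\varepsilon$, the construction applies and the prior belongs to $\mathcal F(m,\varepsilon)$.

**LEMMA 5.** *For the prior (6), the optimal strategies are the regular strategies that minimize $\sum_tR(k(t))$ among regular strategies. The most-inviting strategies are those that always move to a regular successor with the least value of $R$.*

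PROOF. At a regular state of time $s$, all counts are at least $\lfloor s/m\rfloor-K$. Since $0\le R(k)\le R(0)\max_iz_i^n$, every regular strategy satisfies

$$\eta\sum_{s\ge t}R(k(s))\le\tfrac12\delta\beta^{n\lfloor t/m\rfloor}.$$

Suppose that a strategy first reaches an irregular state at time $t$. By Lemma 4, a regular continuation from time $t-1$ has a smaller value of $Q(k(t))$ and a smaller total cost. So the strategy is neither most inviting nor optimal. On regular strategies, the values of $Q^0$ do not depend on the choices made. □

**Majority gates.** The *spin* $\sigma_p(\ell)\in\{\pm1\}$ is the sign of the box with which pair $p$ is opened in generation $\ell$. For pairs $p,q$, with $q$ in the group following that of $p$ (cyclically), and for $v=\pm1$, define

$$I_{p,q,v}(k)=\Big(\frac{z_{p,+}+z_{q,-v}}2\Big)^n+\Big(\frac{z_{p,-}+z_{q,v}}2\Big)^n,\qquad J_q(k)=z_{q,+}^n .$$

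At a regular state of a given time, $I_{p,q,v}$ does not depend on the spins unless both pairs are open. In that case they belong to generations $\ell-1$ and $\ell$ for some $\ell\ge1$, because $L\ge4$. Likewise $J_q$ depends on a spin only while $q$ is open. Up to terms that depend only on the time, their values are then

$$-v\,\sigma_p(\ell-1)\sigma_q(\ell)B_\ell\qquad\text{and}\qquad-\sigma_q(\ell)B_\ell' .\tag{7}$$

Here, with $\zeta=\beta^{\lfloor(\ell-1)/L\rfloor}$ and $\zeta'=\beta^{\lfloor\ell/L\rfloor}$,

$$B_\ell=\frac{(\zeta+\zeta')^n+(\beta\zeta+\beta\zeta')^n-(\zeta+\beta\zeta')^n-(\beta\zeta+\zeta')^n}{2^{n+1}},\qquad B_\ell'=\frac{(1-\beta^n)\zeta'^n}2 .$$

Strict convexity gives $B_\ell>0$. For $n=1$ this coefficient would vanish. Both $B_\ell$ and $B_\ell'$ lie within constant factors of $\beta^{n\lfloor\ell/L\rfloor}$. Choose a rational $\mu>0$ with $\mu mB_\ell'<B_\ell$ for all $\ell\ge1$.

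Divide each group into *gates* and one *spare* pair. A gate consists of eight consecutive pairs $q_v$, $v\in\{\pm1\}^3$, in lexicographic order beginning with $(+,+,+)$. Its *inputs* are three pairs $p_1,p_2,p_3$, not necessarily distinct, taken from gates of the preceding group. For any $M>0$ let

$$R=\sum_{\text{gates}}\ \sum_v\Big(\sum_{i=1}^3I_{p_i,q_v,v_i}+\mu J_{q_v}\Big)+M\sum_{q\text{ spare}}J_q.\tag{8}$$

A spin of generation 0, or of a spare pair, is *correct* if it equals $+1$. Any other spin is correct if

$$\sigma_{q_v}(\ell)=\operatorname{maj}(v_1\xi_1,v_2\xi_2,v_3\xi_3),\qquad\text{where }\xi_i=\sigma_{p_i}(\ell-1).$$

All eight sign patterns are included so that the least cost of a gate does not depend on its inputs. Otherwise a far-sighted searcher might gain by feeding it wrong inputs.

**LEMMA 6.** *Let $R$ be given by (8). For every regular strategy, $\sum_tR(k(t))$ equals a constant $R_*$ plus a positive penalty for each incorrect spin. The penalty depends only on the pair, the generation and the input spins. For a gate pair in generation $\ell\ge1$ it lies between $2B_\ell$ and $8mB_\ell$. Moreover, at every opening, the correct spin gives the strictly smaller value of $R$ at the next state.*

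PROOF. All pairs of generation $\ell$ stay open for the same length of time $\tau_\ell\le m$. Consider a gate in generation $\ell\ge1$. Let $o_v$ be the stage at which $q_v$ is opened. Let $t_i$ be the stage at which $p_i$ is closed in generation $\ell-1$. By (7), the spin-dependent contribution of the gate is $-\sum_v\sigma_{q_v}(\ell)H_v$, where

$$H_v=B_\ell\sum_{i=1}^3(t_i-o_v)v_i\xi_i+\mu B_\ell'\tau_\ell .$$

The opening block of generation $\ell+1$ lies between $o_v$ and $t_i$. Hence $W+1\le t_i-o_v\le m$, while the $t_i$ differ by at most $W-1$. So the sum of any two of the three weights $t_i-o_v$ exceeds the third by at least 2. It follows that $H_v$ has the sign

$$\chi_v=\operatorname{maj}(v_1\xi_1,v_2\xi_2,v_3\xi_3),$$

and that $B_\ell\le|H_v|\le4mB_\ell$.

For every $\xi$ we have

$$\sum_v\chi_v=0,\qquad\sum_v\chi_vv_i\xi_i=4,\qquad\sum_v|v\cdot\xi|=12 .$$

In the lexicographic order, $o_v+o_{-v}$ has a value $2\bar o$ independent of $v$. Therefore

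$$\sum_v|H_v|=\sum_v\chi_vH_v=B_\ell\Big(4\sum_it_i-\sum_vo_v|v\cdot\xi|\Big)=B_\ell\Big(4\sum_it_i-12\bar o\Big),\tag{9}$$

which does not depend on $\xi$. So the contribution of the gate is a constant, plus $2|H_v|$ for each incorrect $\sigma_{q_v}(\ell)$.

A spin of generation 0, or of a spare pair, contributes in addition only through its term $J_q$. This gives a constant plus a positive penalty for the value $-1$. All the sums converge geometrically.

Finally, when $q_v$ is opened in a generation $\ell\ge1$, its inputs are open and all pairs of the following group are closed. So $R$ depends on the new spin through

$$-\sigma_{q_v}(\ell)\big(B_\ell\,v\cdot\xi+\mu B_\ell'\big),$$

which is smaller for the correct spin. At all other openings only $J_q$ matters, and it favors $+1$. □

A *circuit* of depth $h$ and width $w$ has $h$ layers of at most $w$ nodes. Each node takes the majority of three arguments. An argument is a value from the preceding layer (an input variable, for the first layer), the negative of such a value, or a constant. Repetitions are allowed, so a node can perform copying, NOT, AND or OR. The last layer is the output.

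**THEOREM 2.** *For every $h$ there is a constant $A=A(n,\alpha,h)$ with the following property. Let $\Phi:\{\pm1\}^d\to\{\pm1\}^d$ be computed by a circuit of depth $h$ and width $w$, let $x\in\{\pm1\}^d$, and let $m\ge Aw/\varepsilon$. Then, for identical boxes, there is a finitely supported prior in $\mathcal F(m,\varepsilon)$ whose optimal strategies are exactly its most-inviting strategies. In each of them the counts stay within a bounded distance of one another. Moreover, for all $r\ge0$ and $i\le d$, box $2i-1$ receives its $(r+1)$st search before box $2i$ does if and only if $\Phi^r(x)_i=+1$.*

PROOF. Let $\circ$ denote the coordinatewise product. Consider the map $\xi\mapsto x\circ\Phi(x\circ\xi)$. It is computed by the same circuit with some signs changed, and its $r$th iterate at $\mathbf 1$ is $x\circ\Phi^r(x)$.

Take $L\ge h$ large enough for the construction above, and pad the circuit with copying layers to depth $L$. Feed the last layer back into the first. Add to each layer a node that copies the added node of the preceding layer. These nodes will supply the constant $+1$.

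Assign layer $j$ to group $j\bmod L$, with one gate per node, and take $W=8(w+1)+1$. Surplus gates copy the constant. A node whose arguments carry the signs $v$ is represented by the pair $q_v$ of its gate. The inputs of the gate are the pairs representing those arguments.

Use the prior given by (6) and (8). By Lemmas 5 and 6, the optimal strategies and the most-inviting strategies are both exactly the regular strategies with all spins correct. Their spins in generation 0 are all $+1$. By induction, the pair representing the $i$th output has spin $x_i\Phi^r(x)_i$ in generation $rL$, where its boxes receive their $(r+1)$st searches. Give the number $2i-1$ to its box of sign $x_i$, and the number $2i$ to the other box.

Finally, the counts at a regular state differ by at most $K+1$. □

REMARK 1. In Examples 1 and 2 of [1], an unsuccessful search can transfer almost all the posterior mass to the contaminating part of the prior. That does not happen here. At regular states $\max_iz_i\le(2/\beta)\,u\cdot z$, so the posterior odds against $\pi=u$ never exceed $(2/\beta)^n$ times the prior odds. After enlarging $A$, an optimal searcher assigns probability at least $1-\varepsilon$ to $\pi=u$ at *every* stage.

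REMARK 2. Apart from $u$, every atom of the prior has the form $e_i$ or $(e_i+e_j)/2$. For fixed $h$ and rational $\alpha$, all the weights can be taken rational and computed in time polynomial in $m$ and the length of $M$.

## 4. Examples and lower bounds

The first example shows that Theorem 1 is sharp up to the constant in the exponent.

EXAMPLE 1. Identify $\{\pm1\}^d$ with the field of $2^d$ elements, using the power basis of a primitive element. Let $\Phi$ be multiplication by that element, and let $x$ be a nonzero element. The orbit of $x$ has length $2^d-1$. Each output bit is an input bit or the exclusive or of two input bits. So $\Phi$ has a circuit of depth 2 and width $2d$.

Take the prior of Theorem 2, and suppose that an optimal strategy has period $P$. Its counts stay within a bounded distance of one another, so each box is searched $q=P/m$ times per period. For large $r$, the $(r+q)$th search of any box therefore comes exactly $P$ stages after its $r$th. Hence $\Phi^{r+q}(x)=\Phi^r(x)$, and $P$ is a multiple of $m(2^d-1)$.

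**THEOREM 3.** *There is a constant $a=a(n,\alpha)>0$ such that, for identical boxes and all $m\ge2$ and $0<\varepsilon\le1$, some finitely supported prior in $\mathcal F(m,\varepsilon)$ has no optimal strategy of period less than $m2^{\lfloor a\varepsilon m\rfloor}$. The prior can be chosen so that every most-inviting strategy is optimal.*

PROOF. Let $a=1/(4A(n,\alpha,2))$.

If $a\varepsilon m<1$, take $\pi=u$. The most-inviting strategies minimize $\sum_iz_i$ at every time, so they are optimal. Any period of an optimal strategy must contain all $m$ boxes.

Otherwise let $d=\lfloor a\varepsilon m\rfloor+1\le2a\varepsilon m$. Then $m\ge2dA/\varepsilon$, so Example 1 applies, and $2^d-1\ge2^{\lfloor a\varepsilon m\rfloor}$. □

In the second example, the most-inviting strategy makes a mistake exactly when a given computation ends in rejection.

EXAMPLE 2. Fix a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space. Assume that it always halts with its head on the first cell, after which its configuration stays unchanged. Given an input word, encode configurations with a bounded number of bits per cell. The next content of a cell is a fixed function of three adjacent cells.

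Append one more coordinate, the *flag*. It is initially $+1$, and its next value is $-1$ exactly when the first cell shows the rejecting state. No node reads the flag. The resulting map $\Phi$ has a circuit of constant depth and polynomial width. Let $x$ be the initial configuration with the flag appended.

Carry out the construction of Theorem 2. Let $p^*$ be the pair in group 0 that represents the flag, and let $q^*$ be the spare pair of group 1. Before choosing $\eta$, add the term $MI_{p^*,q^*,+}$ to (8).

By (7), the decomposition in Lemma 6 still holds, with a new constant $R_*$ and one more kind of penalty. For $\ell$ divisible by $L$, a penalty of at least $2MB_{\ell+1}$ is charged when $\sigma_{p^*}(\ell)\ne\sigma_{q^*}(\ell+1)$. Recall that $\sigma_{q^*}(\ell+1)=-1$ already costs at least $2MB'_{\ell+1}$. Choose an integer $M=O(m)$ with

$$2M\min(B_{\ell+1},B'_{\ell+1})>8mB_\ell\qquad\text{for all }\ell\ge1.\tag{10}$$

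The pair $q^*$ is closed whenever $p^*$ is opened. So a most-inviting strategy still gives every gate pair its correct spin.

Suppose that the machine accepts. The flag is then always $+1$, and a most-inviting strategy always gives $q^*$ the spin $+1$. It pays no penalty and is optimal by Lemma 5.

Suppose that the machine rejects. A most-inviting strategy then has $\sigma_{p^*}(\ell)=-1$ for some $\ell\ge L$. Whatever the value of $\sigma_{q^*}(\ell+1)$, it pays at least the left side of (10). Set both of these spins to $+1$. This removes that payment and creates one penalty of at most $8mB_\ell$. No other penalty changes, since neither pair is an input of a gate. So no most-inviting strategy is optimal. Note also that in this case every regular strategy pays some penalty.

**THEOREM 4.** *Fix $n\ge2$ and rational numbers $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$. Let the input be $m$ identical boxes and a prior in $\mathcal F(m,\varepsilon)$, given as a finite list of rational vectors with rational probabilities. Each of the following problems is PSPACE-complete.*

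*(i) Is the most-inviting strategy, with ties resolved in favor of the lowest-numbered box, optimal?*

*(ii) Does some optimal strategy begin in box 1?*

*(iii) Is the minimal expected cost at most a given rational number?*

*The hardness of (i) holds for every way of resolving ties.*

PROOF. *Hardness.* The prior of Example 2 can be written down in polynomial time, by Remark 2. This proves that (i) is hard, however ties are resolved.

For (iii), use the same prior and the threshold $(\sum_tq_t+\eta R_*)/Z$. It is achieved exactly when some regular strategy pays no penalty, that is, when the machine accepts. The threshold is a sum of explicit terms indexed by times and by generations. After a bounded number of rounds, these terms are multiplied by $\beta^n$ from each round to the next. So the threshold is rational and computable in polynomial time.

For (ii), give $\Phi$ a new first coordinate $\xi_1$, which is copied unchanged through every layer, and set $x_1=+1$. In group 0, represent it by the first pair of the first gate. This pair consists of boxes 1 and 2, and it is opened at stage 1. Let the next value of the flag be $-1$ exactly when either $\xi_1=+1$ and the machine has rejected, or $\xi_1=-1$ and it has accepted.

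Delete from $R$ the eight terms $\mu J_{q_v}$ of that first gate. This affects neither the signs of the $H_v$ for $\ell\ge1$ nor the identity (9). The eight spins of the gate in generation 0 are now free of penalty, and only the first of them is read by another gate. Exactly one value of that spin can be continued without any penalty. Hence every optimal strategy begins in box 1 if the machine accepts, and in box 2 if it rejects.

*Membership.* Let $X$ be the length of the input. We have $\min_iE\pi_i^n\ge2^{-\mathrm{poly}(X)}$, and so $Q(k)\ge2^{-\mathrm{poly}(X)}\max_jz_j^n$.

On an optimal path, the searched box satisfies $\Delta_i(k)\ge a_1Q(k)/m$ by Lemma 1. The same holds on a most-inviting path, because $\sum_i\Delta_i(k)\ge Q(k)-Q(k+\mathbf 1)$. Comparison with (2) shows that the searched box has $k_i-\min_jk_j\le\mathrm{poly}(X)$.

Such paths, started at $0$ or $e_1$, therefore visit at most $2^{\mathrm{poly}(X)}$ classes. Both $S^*$ and the strategy in (i) choose according to the class alone, and both repeat a class at a state with $|k|\le T=2^{\mathrm{poly}(X)}$.

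Form the acyclic graph on the states with $|k|\le T$, giving the edge $k\to k+e_i$ the length $Q(k)$. A path from $k$ to $k+q\mathbf 1$ can be repeated forever, and its cost is multiplied by $\beta^{nq}$ at each repetition. Hence for $k^\circ\in\{0,e_1\}$,

$$V(k^\circ)=\min_{q\ge1,\ |k|+qm\le T}\Big\{\operatorname{dist}(k^\circ,k)+\frac{\operatorname{dist}(k,k+q\mathbf 1)}{1-\beta^{nq}}\Big\}.\tag{11}$$

The same formula gives the cost of the strategy in (i), if only the edges it would choose are retained. The three problems ask us to compare $V(0)$ with that cost, with $1+V(e_1)$, and with the given number.

The graph has $2^{\mathrm{poly}(X)}$ vertices. Over a common denominator, its edge lengths are integers of $2^{\mathrm{poly}(X)}$ bits. Integer sums, products and comparisons have uniform Boolean circuits of depth polylogarithmic in the size of the data. So do the required powers and distances, by repeated ordinary and min-plus squaring (compare the treatment of deterministic problems in [11]). Thus (11) and the final comparisons are computed by uniform circuits of depth $\mathrm{poly}(X)$. Such circuits can be evaluated in polynomial space [5]. □

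## 5. Concluding remarks

The step from one object to two matters because $x^n$ becomes strictly convex. Strict convexity separates the two searches of a pair in time ($\rho<1$), which provides memory. It also couples different pairs ($B_\ell>0$), which provides logic. Theorems 1 and 3 together say that, in the worst case, contamination $\varepsilon$ of the uniform vector supports of the order of $\varepsilon m$ bits of such memory. We have not tried to optimize the constants.

Theorem 4 concerns exact optimality. The cost differences in Example 2 may be doubly exponentially small in $m$, so no hardness of approximation follows. The number of boxes grows with the input, and our priors are finitely supported. In particular, the results do not address the conjecture in [1] on Dirichlet priors with a positive-Poisson number of objects.
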